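\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide,booktabs,hyperref}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\wmax}{\overline{w}}
\newcommand{\wmin}{\underline{w}}
\newcommand{\Mel}{\mathcal{M}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Which Boundary Derivatives Must Vanish?\\
A Harmonic Sum Criterion for Robust Subspaces of Spline Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multigrid method of Hofreither and Takacs is built on the splines of degree
$p$ and maximum smoothness whose odd derivatives vanish at the boundary. We
determine which other sets $J\subset\{0,\dots,p-1\}$ of derivative orders can
replace the odd numbers. Put $\varepsilon_j=-1$ for $j\in J$, $\varepsilon_j=1$
otherwise, and $w_r=\exp\sum_{j=r}^{p-1}\varepsilon_j/j$. Consider quasi-uniform
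grids of size $h$ with $ph$ below a fixed threshold. If $J$ contains at least a
fixed fraction of the $p$ orders, then the best constant in the inverse
inequality is of order $\max_r w_r$, and the best constant in the first-order
approximation estimate is of order $1/\min_r w_r$. Sets of size $o(p)$ never
give a degree-robust inverse inequality. It follows that both estimates are
robust if and only if the sums $\log w_r$ stay bounded, which is the case for
most sets.

Every such choice yields an $H^1$-stable splitting of the spline space. On
uniform grids, and with the constants left in the subspace, an upper bound on
the sums is already enough for robust two-grid convergence with the subspace
corrected mass smoother.
\end{abstract}

\section{Introduction}

Isogeometric Analysis (IgA) \cite{HCB} discretizes partial differential
equations with splines, often of high degree $p$ and maximum smoothness. Its
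solvers should therefore be robust, that is, their convergence should not
deteriorate when $p$ grows or the mesh size $h$ shrinks. A basic obstacle is
that the inverse inequality $|u|_1\le Ch^{-1}\norm{u}_0$ does not hold on the
full spline space with a constant independent of $p$.

Takacs and Takacs \cite{TT} found that it does hold for splines whose odd
derivatives vanish at the boundary, and that this subspace also has a robust
approximation property. These two estimates led to the multigrid method of
\cite{HTZ}. Hofreither and Takacs \cite{HT} then used them to split the spline
space stably into this subspace and a small complement, and obtained a robust
smoother in any space dimension. The construction was carried over to the
biharmonic problem in \cite{ST}. The two estimates were related to $n$-widths in
\cite{FS} and extended to arbitrary knots in \cite{SMS}. Vanishing odd or even
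derivatives also serve to remove spectral outliers \cite{HHRS,MSS,RMS}, and
higher-order problems lead to patterns with longer periods \cite{HHRS,MSS2}.

These sets of conditions are inherited from the eigenfunctions of a
differential operator, and the analysis exploits this by reflection or
integration by parts. In particular, the proof of the inverse inequality in
\cite{TT,SMS} needs one out of any two consecutive derivatives to vanish. It is
remarked in \cite{HT} that imposing all $p$ conditions preserves the inverse
inequality but destroys the approximation property. This raises a question
which we have not seen in the literature: among the $2^p$ sets $J$ of
derivative orders, which ones give both estimates?

We show that the answer has nothing to do with parity. Give each order $j\ge1$
the weight $1/j$, with a negative sign if the $j$th derivative is required to
vanish. On quasi-uniform grids with $ph$ below a fixed threshold, the inverse
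inequality is robust exactly when the tail sums of these weights are bounded
from above. Both estimates are robust exactly when the tail sums are bounded on
both sides (Corollary~\ref{cor:criterion}). If $J$ contains a fixed fraction of
all orders, the largest and the smallest tail sum determine the two best
constants up to bounded factors (Theorem~\ref{thm:main}).

On such grids, for instance, a periodic pattern has both properties if and only
if its density is $1/2$, and a random set has them with high probability. The
odd orders below $\delta p$ suffice for any fixed $\delta>0$, but no set of
$o(p)$ orders does. For natural splines, the inverse constant is of order $p$.

The proof has two ingredients. The first is a unitary operator on
$L_2(0,\infty)$ which turns the odd boundary conditions into those given by $J$
and whose effect on the $H^1$-seminorm can be computed. It is a product of Hardy
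operators, the simplest of which goes back to \cite{BHS}. In the Mellin variable
it is a quotient of Blaschke products, a classical device in the theory of
M\"untz polynomials \cite{BE}. The density $1/2$ corresponds to the critical
exponent gap $2$ in the M\"untz--Jackson theorem \cite{Newman}. The second
ingredient is a bound for derivatives of splines of an order proportional to
$p$. It loses a factor which is exponential in $p$, but this becomes a constant
when the result is interpolated down to the first derivative.

Our constants are not explicit, and for the odd orders the results of
\cite{TT,SMS} are more precise and need less from the grid. For $|J|=o(p)$, we
obtain only one-sided bounds for the two constants. For $H^1$-stability of the
splitting, we prove that the criterion is sufficient and make no claim of
necessity.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:halfline} treats
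vanishing derivatives on the half-line, without reference to splines. The main
theorem is proved in Section~\ref{sec:main} and applied to splittings and
multigrid smoothers in Section~\ref{sec:mg}. Section~\ref{sec:examples} works
out examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Spline spaces and B-splines}

Throughout, $p\ge2$, and $0=x_0<\dots<x_m=1$ is a grid with $m\ge p+1$ intervals
$I_l:=[x_{l-1},x_l]$. Their largest length is $h$, and all lengths are at least
$h/\gamma$ for a fixed $\gamma\ge1$. In particular, $ph\le\gamma$. We write $S$
for the space of $C^{p-1}$ splines of degree $p$ on this grid, and
$\norm{\cdot}_0$ and $|\cdot|_r$ for the $L_2$-norm and the $H^r$-seminorm on
$(0,1)$.

A generic constant $c\ge1$ depends only on $\gamma$. A generic constant
$c_\delta\ge1$ may also depend on a parameter $\delta\in(0,1]$. By $a\sim b$ we
mean $c^{-1}a\le b\le ca$.

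Let $\varphi_1,\dots,\varphi_{m+p}$ be the normalized B-splines for the open knot
vector $(t_i)$, so that $\operatorname{supp}\varphi_i=[t_i,t_{i+p+1}]$. Those
which are active on $I_l$ are supported in the union $\tilde I_l$ of at most
$2p+1$ intervals around $I_l$. We use two standard facts. First, the
coefficients of $u=\sum_ia_i\varphi_i$ satisfy \cite[Theorem~4.41]{Schumaker}
\begin{equation}\label{eq:stab}
 |a_i|\le(2p+3)\,9^p\,(t_{i+p+1}-t_i)^{-1/2}\norm{u}_{L_2(t_i,t_{i+p+1})}.
\end{equation}
Second, the derivative of a spline of degree $q$ with coefficients $a_i$ has the
coefficients
\begin{equation}\label{eq:deriv}
 q\,(a_i-a_{i-1})/\ell_i,
\end{equation}
where $\ell_i$ is the length of the support of the corresponding B-spline of
degree $q-1$.

\subsection{Subspaces with vanishing boundary derivatives}

For $J\subset\{0,\dots,p-1\}$, let
\[
 S_J:=\{u\in S: u^{(j)}(0)=u^{(j)}(1)=0\quad\forall j\in J\},
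\]
and let $Q_J$ be the $L_2$-orthogonal projector onto $S_J$. Put
$H^1_J:=H^1_0(0,1)$ if $0\in J$ and $H^1_J:=H^1(0,1)$ otherwise. We study the
smallest constants $C_I$ and $C_A$ such that
\[
 |u|_1\le C_I\,h^{-1}\norm{u}_0\quad\forall u\in S_J,
 \qquad
 \norm{f-Q_Jf}_0\le C_A\,h\,|f|_1\quad\forall f\in H^1_J.
\]
They do not change if complex-valued functions are admitted, as we do from now
on. If $J$ consists of the odd numbers and the grid is uniform, then
$C_I\le2\sqrt3$ and $C_A\le\sqrt2$ \cite[Theorems~2 and~3]{HT}.

Let $\varepsilon_j:=-1$ for $j\in J$ and $\varepsilon_j:=1$ otherwise, and define
\[
 w_r:=\exp\Big(\sum_{j=r}^{p-1}\frac{\varepsilon_j}{j}\Big)\quad(r=1,\dots,p),
 \qquad \wmax:=\max_r w_r,\qquad \wmin:=\min_r w_r.
\]
Since $w_p=1$, we have $\wmin\le1\le\wmax$. Moreover,
\begin{equation}\label{eq:thick}
 \wmax\ge e^{-2}\,\frac{p}{|J|+1}.
\end{equation}
This is trivial for $|J|=p$. Otherwise, $r=|J|+1$ gives
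$\log w_r\ge\log(p/r)-2|J|/r\ge\log(p/r)-2$.

\subsection{Cut-off functions and a spline projector}

For a given order $k\ge1$, we use smooth functions
$\chi,\tilde\chi,\psi:[0,\infty)\to[0,1]$ with
\begin{alignat*}{2}
 \chi&=1\text{ on }[0,\tfrac13],&\qquad \chi&=0\text{ on }[\tfrac23,\infty),\\
 \tilde\chi&=1\text{ on }[0,\tfrac23],& \tilde\chi&=0\text{ on }[\tfrac56,\infty),\\
 \psi&=1\text{ on }[\tfrac23,\tfrac56],& \psi&=0\text{ outside }[\tfrac12,1].
\end{alignat*}
Their derivatives of order $l$ are bounded by $(ck)^l$ for $l\le k$, and by $c$
for $l\le3$. As usual \cite[Section~1.4]{Hormander}, they are obtained by
convolving a fixed smooth cut-off function $k$ times with the normalized
indicator function of an interval of length $1/(100k)$. Each derivative can be
put either on one of these indicator functions, at the cost of a factor $200k$,
or on the fixed function.

We also need a spline approximation which respects all boundary conditions. A
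crude constant is enough, and the proof is given in the Appendix.

\begin{lemma}\label{lem:proj}
There is a linear map $\Pi:H^p(0,1)\to S$ such that $\Pi v$ and $v$ have the same
derivatives of orders $0,\dots,p-1$ at both endpoints, and
\[
 \norm{v-\Pi v}_0+h\,|v-\Pi v|_1\le(ch)^p\,|v|_p.
\]
\end{lemma}

\section{Vanishing derivatives on the half-line}\label{sec:halfline}

From now on, $\norm{\cdot}$ and $(\cdot,\cdot)$ without a subscript refer to
$L_2(0,\infty)$. For a set $E$ of nonnegative integers, let
\[
 W^k_E:=\{u\in H^k(0,\infty):u^{(j)}(0)=0\quad\forall j\in E,\ j<k\}.
\]

\subsection{Hardy operators}

The Mellin transform
$\Mel u(y):=(2\pi)^{-1/2}\int_0^\infty u(x)\,x^{-1/2-\mathrm iy}\,dx$ is unitary
from $L_2(0,\infty)$ onto $L_2(\mathbb R)$. For integers $j\ge0$, define
\[
 H_ju(x):=\int_0^1t^ju(tx)\,dt,\qquad T_j:=I-(2j+1)H_j,\qquad
 T_E:=\prod_{j\in E}T_j.
\]
The Mellin transform turns $H_j$ into multiplication by
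$(j+\frac12+\mathrm iy)^{-1}$. In particular, these operators commute.

\begin{lemma}\label{lem:hardy}
Let $k\ge1$, and let $E,F\subset\{0,\dots,k-1\}$ be disjoint.
\begin{enumerate}
\item[(a)] For $u\in H^k(0,\infty)$ and $0\le r\le k$, we have
 $|\Mel((T_Eu)^{(r)})|=\mu_{E,r}\,|\Mel(u^{(r)})|$, with a function $\mu_{E,r}$
 which is independent of $u$ and satisfies $16^{-k}\le\mu_{E,r}\le1$.
\item[(b)] $T_E$ is unitary on $L_2(0,\infty)$ and maps $W^k_F$ onto
 $W^k_{E\cup F}$. If $v$ vanishes on $(a,\infty)$, then so does $T_E^{-1}v$.
\item[(c)] With $n(y):=\min\{k,\lfloor|y|\rfloor+1\}$, we have
 \[
  \mu_{E,1}(y)\sim\exp\Big(-\sum_{j\in E,\ j\ge n(y)}\frac2j\Big).
 \]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $(H_ju)^{(r)}=H_{j+r}u^{(r)}$, the operator $T_j$ maps $H^k(0,\infty)$
into itself, and the identity holds with
\[
 \mu_{E,r}(y)=\prod_{j\in E}
 \frac{|r-j-\frac12+\mathrm iy|}{|r+j+\frac12+\mathrm iy|}.
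\]
Every factor is at most $1$ and is smallest at $y=0$. Using $l-\frac12\ge l/2$
for $l\ge1$, we find
\[
 \mu_{E,r}(y)\ge\prod_{j=0}^{k-1}\frac{|r-j-\frac12|}{r+j+\frac12}
 \ge2^{-k}\,\frac{r!\,(k-r)!\,r!}{(k+r)!}
 =2^{-k}\binom kr^{-1}\binom{k+r}r^{-1}\ge16^{-k}.
\]

(b) It suffices to consider $E=\{j\}$. The Mellin multiplier of $T_j$ has modulus
one, so $T_j$ is unitary and
\[
 T_j^{-1}v(x)=T_j^*v(x)=v(x)-(2j+1)\,x^j\int_x^\infty t^{-j-1}v(t)\,dt.
\]
This proves the statement on supports. For $u\in H^k(0,\infty)$ and $l<k$, we have
\begin{equation}\label{eq:taylor}
 (T_ju)^{(l)}(0)=\frac{l-j}{l+j+1}\,u^{(l)}(0).
\end{equation}
Hence $T_j$ maps $H^k(0,\infty)$ into $W^k_{\{j\}}$, and by (a) the range is
closed. Let $v\in C_c^\infty[0,\infty)$ with $v^{(j)}(0)=0$. Then
$v(t)=\sum_{l<j}v_lt^l+t^{j+1}g(t)$ with a smooth function $g$, and
\[
 x^j\int_x^1t^{-j-1}v(t)\,dt=\sum_{l<j}v_l\,\frac{x^l-x^j}{j-l}+x^j\int_x^1g(t)\,dt
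\]
is smooth up to $x=0$. Thus $T_j^{-1}v\in C_c^\infty[0,\infty)$. Such functions
$v$ are dense in $W^k_{\{j\}}$, so the range is all of $W^k_{\{j\}}$. By
\eqref{eq:taylor}, the conditions at the orders in $F$ are preserved in both
directions.

(c) We have
\[
 \mu_{E,1}(y)^2=\prod_{j\in E}(1-\theta_j),\qquad
 \theta_j:=\frac{4j+2}{(j+\frac32)^2+y^2}\le\min\Big\{\frac{24}{25},\frac4{j+1}\Big\}.
\]
Therefore $\log\mu_{E,1}=-\frac12\sum_{j\in E}\theta_j+\mathcal O(1)$. Let
$n:=\lfloor|y|\rfloor+1$. The terms with $j<n$ satisfy
$\sum_{j<n}\theta_j\le2n^2/(1+y^2)\le4$. For the others,
\[
 \sum_{j\ge n}\Big|\frac{\theta_j}2-\frac2j\Big|
 =\sum_{j\ge n}\frac{5j+\frac92+2y^2}{j\,((j+\frac32)^2+y^2)}
 \le\sum_{j\ge n}\Big(\frac{10}{j^2}+\frac{2y^2}{j^3}\Big)=\mathcal O(1).\qedhere
\]
\end{proof}

\subsection{Reduction to the odd derivatives}

Let $O$ be the set of odd numbers below $k$. A function $g$ lies in $W^k_O$
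exactly if its even extension lies in $H^k(\mathbb R)$. The Fourier transform
and H\"older's inequality therefore give
\begin{equation}\label{eq:kolm}
 \norm{g'}\le\norm{g}^{1-1/k}\norm{g^{(k)}}^{1/k}\qquad\forall g\in W^k_O.
\end{equation}
The next lemma transfers such estimates to any other set of conditions.

\begin{lemma}\label{lem:U}
For $1\le k\le p$, there is a unitary operator $U$ on $L_2(0,\infty)$ which maps
$W^k_O$ onto $W^k_J$. For $g\in W^k_O$ and $0\le r\le k$, it satisfies
\[
 16^{-k}\norm{g^{(r)}}\le\norm{(Ug)^{(r)}}\le16^k\norm{g^{(r)}},
 \qquad
 c^{-1}\frac{\wmin}{w_k}\norm{g'}\le\norm{(Ug)'}\le c\,\frac{\wmax}{w_k}\norm{g'}.
\]
\end{lemma}
\begin{proof}
Let $E:=J\cap\{0,\dots,k-1\}$ and $U:=T_ET_O^{-1}$. By Lemma~\ref{lem:hardy}, $U$
has the stated mapping properties and multiplies $|\Mel(g^{(r)})|$ by
$\mu_{E,r}/\mu_{O,r}\in[16^{-k},16^k]$. For $r=1$,
\[
 \frac{\mu_{E,1}(y)}{\mu_{O,1}(y)}
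 \sim\exp\Big(\sum_{j=n(y)}^{k-1}\frac{\varepsilon_j-(-1)^j}{j}\Big)
 \sim\frac{w_{n(y)}}{w_k},
\]
because the alternating sum is at most $1$ in modulus.
\end{proof}

\subsection{Test functions}

The lower bounds for both constants come from one family of functions, used on
two different length scales.

\begin{lemma}\label{lem:test}
For $1\le r\le k\le p$ and $a>0$, there is a function $f\in W^k_J$ with support
in $[0,a]$ such that
\[
 \norm f=1,\qquad \norm{f'}\sim\frac ka\,\frac{w_r}{w_k},\qquad
 \norm{f^{(k)}}\le\Big(\frac{ck}a\Big)^k,
\]
and
\begin{equation}\label{eq:pair}
 |(f,v)|\le\frac{a^k}{k!}\norm{v^{(k)}}\qquad\forall v\in W^k_J.
\end{equation}
\end{lemma}
\begin{proof}
By scaling, we may assume $a=1$. Let $\Lambda:=\{0,\dots,k-1\}\setminus J$ and
\[
 \phi(x):=\psi(x)\,x^{\mathrm ir},\qquad f:=T_\Lambda^{-1}\phi/\norm\phi .
\]
Here $\norm\phi\sim1$. By Lemma~\ref{lem:hardy}(b), $f$ lies in $W^k_J$, has norm
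one and is supported in $[0,1]$. On $[\frac12,1]$, the $l$th derivative of
$x^{\mathrm ir}$ is bounded by $(4k)^l$ for $l\le k$. The Leibniz rule and
Lemma~\ref{lem:hardy}(a) give the bound for $f^{(k)}$.

For $v\in W^k_J$, all derivatives of $z:=T_\Lambda v$ of order below $k$ vanish
at $0$. Taylor's formula and Young's inequality yield
\[
 |(f,v)|=\frac{|(\phi,z)|}{\norm\phi}\le\norm z_{L_2(0,1)}
 \le\frac{\norm{z^{(k)}}}{k!}\le\frac{\norm{v^{(k)}}}{k!}.
\]

It remains to estimate $f'$. We have $\phi'=r\,x^{\mathrm ir}\eta$ with
$\eta:=\psi'/r+\mathrm i\psi/x$, and thus
\[
 \norm{f'}^2\sim r^2\int_{\mathbb R}\mu_{\Lambda,1}(r+y)^{-2}\,|\Mel\eta(y)|^2\,dy.
\]
The function $\eta$ is supported in $[\frac12,1]$, its derivatives up to order
two are bounded by $c$, and $|\eta|\ge\psi$. Since
$\Mel(x\eta'+\eta/2)=\mathrm iy\,\Mel\eta$, it follows that
$\int(1+|y|)^4|\Mel\eta|^2\le c$. By the Cauchy--Schwarz inequality, also
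$\int(1+|y|)^{-4}|\Mel\eta|^2\ge c^{-1}\norm\eta^4\ge c^{-1}$.

The indices $n(r+y)$ and $n(r)$ differ by at most $1+|y|$. The sum of $1/j$
between them is therefore at most $1+\log(1+|y|)$. By Lemma~\ref{lem:hardy}(c),
$\mu_{\Lambda,1}(r+y)$ and $\mu_{\Lambda,1}(r)$ agree up to a factor
$c(1+|y|)^2$. Consequently,
\[
 \norm{f'}\sim\frac r{\mu_{\Lambda,1}(r)}
 \sim r\exp\Big(\sum_{j=r}^{k-1}\frac{1+\varepsilon_j}j\Big)
 \sim k\,\frac{w_r}{w_k}.\qedhere
\]
\end{proof}

\section{Inverse and approximation estimates}\label{sec:main}

\subsection{Derivatives of high order}

To apply \eqref{eq:kolm} to splines, we need to bound a derivative of an order
proportional to $p$. Near the boundary, this leads to a generalized Vandermonde
system. For consecutive exponents, the following estimate is due to Gautschi
\cite{Gautschi}. For nodes not smaller than $1$, it persists for arbitrary
exponents.

\begin{lemma}\label{lem:vdm}
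Let $z_1,\dots,z_N\ge1$ be distinct, and let $E$ be a set of $N$ nonnegative
integers. For all $\beta\in\mathbb C^N$ and $i=1,\dots,N$,
\[
 |\beta_i|\le\prod_{n\ne i}\frac{1+z_n}{|z_i-z_n|}\;
 \max_{j\in E}\Big|\sum_{n=1}^N\beta_nz_n^j\Big|.
\]
\end{lemma}
\begin{proof}
The determinant of $(z_n^j)_{n\le N,\,j\in E}$ is the ordinary Vandermonde
determinant times a Schur polynomial in $z_1,\dots,z_N$. The latter is nonzero
and has nonnegative coefficients \cite[Sections~I.3 and~I.5]{Macdonald}. Replace
$z_i$ by a variable $z$ and divide by the original determinant. The result is a
polynomial
\[
 \ell(z)=\sum_{j\in E}\alpha_jz^j=g(z)\prod_{n\ne i}\frac{z-z_n}{z_i-z_n},
\]
where $g$ has nonnegative coefficients and $g(z_i)=1$. The coefficients of $g$
sum to $g(1)\le g(z_i)=1$. Hence $\sum_j|\alpha_j|$ is at most the product in the
statement. Finally,
$\beta_i=\sum_n\beta_n\ell(z_n)=\sum_{j\in E}\alpha_j\sum_n\beta_nz_n^j$.
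\end{proof}

\begin{lemma}\label{lem:high}
Let $|J|+1\ge\delta p$ and $k:=\max\{1,\lfloor(|J|+1)/2\rfloor\}$. Then
$\delta p/3\le k\le(p+1)/2$, and every $u\in S_J$ satisfies
\[
 |u|_r\le c_\delta^k\,h^{-r}\norm u_0\quad(0\le r\le k),
 \qquad
 \norm{(\chi u)^{(k)}}\le(c_\delta/h)^k\norm u_0.
\]
\end{lemma}
\begin{proof}
The bounds on $k$ are immediate. The second estimate follows from the first by
the Leibniz rule, because $k\le\gamma/h$. Since $p\le3k/\delta$, it is enough to
prove the first estimate with $c_\delta^p$ in place of $c_\delta^k$. Put
$N:=k-1$.

We begin with the intervals $I_l$ with $k\le l\le m-k+1$. Consider a B-spline of
degree $q-1<p$ which is active on $I_l$. Its support either consists of $q$ grid
intervals, or it extends from $I_l$ to an endpoint and contains at least $k$ of
them. By \eqref{eq:deriv}, each differentiation thus increases the largest
modulus of an active coefficient by at most the factor
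$2\gamma p/(kh)\le6\gamma/(\delta h)$. With \eqref{eq:stab}, we obtain
\begin{equation}\label{eq:interior}
 \norm{u^{(r)}}_{L_\infty(I_l)}\le c_\delta^p\,h^{-r-1/2}\norm u_{L_2(\tilde I_l)},
 \qquad0\le r\le p.
\end{equation}
Each point lies in $\mathcal O(p)$ of the sets $\tilde I_l$. Summing over $l$
gives the claim on $(x_N,x_{m-N})$, which finishes the proof if $N=0$.

Let $N\ge1$. By symmetry, it remains to treat $(0,x_N)$. Let $P$ be the polynomial
which agrees with $u$ on $I_k=[x_N,x_{N+1}]$. As $x_N\le ph$, a Taylor expansion at
$x_N$ and \eqref{eq:interior} show that
\[
 |P^{(j)}|\le Bh^{-j}\quad\text{on }[0,x_N],\quad0\le j\le p,
 \qquad B:=e^pc_\delta^p\,h^{-1/2}\norm u_0.
\]
On $[0,x_N]$, we can write
\[
 u(x)=P(x)+\sum_{n=1}^Nb_n\,\frac{(x_n-x)_+^p}{p!}.
\]
The boundary conditions imply $|\sum_nb_nx_n^{p-j}|\le(p-j)!\,Bh^{-j}$ for
$j\in J$. Since $|J|\ge2k-1$, at least $N$ elements $j$ of $J$ satisfy $j\ge k$.
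Fix $r\le k$ and put
\[
 z_n:=x_N/x_n\ge1,\qquad\beta_n:=b_nx_n^{p-r}/(p-r)!.
\]
For each of these $j$,
\[
 \Big|\sum_n\beta_nz_n^{j-r}\Big|
 \le x_N^{j-r}\,\frac{(p-j)!}{(p-r)!}\,Bh^{-j}
 \le\frac{p^{j-r}}{(j-r)!}\,Bh^{-r}\le e^pBh^{-r}.
\]
Furthermore,
\[
 \prod_{n\ne i}\frac{1+z_n}{|z_i-z_n|}
 \le\prod_{n\ne i}\frac{2x_i}{|x_i-x_n|}
 \le\frac{(2\gamma N)^{N-1}}{(i-1)!\,(N-i)!}
 \le\frac{(4\gamma N)^{N-1}}{(N-1)!}\le(4e\gamma)^N.
\]
Lemma~\ref{lem:vdm} yields $|\beta_i|\le c^pBh^{-r}$. Thus
$|u^{(r)}|\le Bh^{-r}+\sum_n|\beta_n|\le c^pBh^{-r}$ on $[0,x_N]$, and
integration over this interval of length at most $ph$ completes the proof.
\end{proof}

\subsection{The order of the best constants}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a number $\kappa>0$, depending only on $\gamma$, such that the following
holds for all $p\ge2$, $m\ge p+1$ and $J\subset\{0,\dots,p-1\}$.
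\begin{enumerate}
\item[(a)] If $|J|+1\ge\delta p$, then $C_I\le c_\delta\,\wmax$ and
 $C_A\ge c_\delta^{-1}/\wmin$.
\item[(b)] If $ph\le\kappa$, then $C_I\ge c^{-1}\wmax$ and $C_A\le c/\wmin$.
\item[(c)] Under both assumptions,
 $|Q_Jf|_1\le c_\delta\,(\wmax/\wmin)\,|f|_1$ for all $f\in H^1_J$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), we take $k$ from Lemma~\ref{lem:high}. Then
\begin{equation}\label{eq:top}
 |\log w_r|\le p/k\le3/\delta\qquad\text{for }k\le r\le p.
\end{equation}

\emph{Upper bound for $C_I$.} For $u\in S_J$, the function $\chi u$ lies in
$W^k_J$. Let $g:=U^{-1}(\chi u)$. Lemma~\ref{lem:U}, \eqref{eq:top},
\eqref{eq:kolm} and Lemma~\ref{lem:high} give
\[
 \norm{(\chi u)'}\le c_\delta\wmax\,\norm g^{1-1/k}\norm{g^{(k)}}^{1/k}
 \le16\,c_\delta\wmax\,\norm{\chi u}^{1-1/k}\norm{(\chi u)^{(k)}}^{1/k}
 \le c_\delta\wmax\,h^{-1}\norm u_0.
\]
After reflecting the interval, the same argument applies to $(1-\chi)u$.

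\emph{Lower bound for $C_A$.} By \eqref{eq:top}, there is an $r\le k$ with
$w_r/w_k\le c_\delta\wmin$. Take $f$ from Lemma~\ref{lem:test} with
$a=\theta kh$, where $0<\theta\le1/(3\gamma)$. Then $a\le\frac13$ and
$f\in H^1_J$. For $s\in S_J$, \eqref{eq:pair} and Lemma~\ref{lem:high} yield
\[
 |(f,s)_{L_2(0,1)}|=|(f,\chi s)|
 \le\frac{(\theta kh)^k}{k!}\Big(\frac{c_\delta}h\Big)^k\norm s_0
 \le(e\theta c_\delta)^k\norm s_0.
\]
We fix $\theta$, depending only on $\gamma$ and $\delta$, so that
$e\theta c_\delta\le\frac12$. Then $\norm{Q_Jf}_0\le\frac12$ and
$\norm{f-Q_Jf}_0\ge\frac12$, whereas $h|f|_1\le c_\delta\wmin/\theta$. This
proves (a).

For (b), we take $k=p$, so that $w_k=1$. Each of the two parts uses a large number
$R$ which depends only on $\gamma$, and we choose $\kappa$ such that
$R\kappa\le1$ in both. The constants which appear before $R$ is fixed do not
depend on $R$.

\emph{Lower bound for $C_I$.} Take $f$ from Lemma~\ref{lem:test} with
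$w_r=\wmax$ and $a=Rph\le1$. Its derivatives of order below $p$ vanish at $1$, so
$s:=\Pi f$ lies in $S_J$. Lemmas~\ref{lem:test} and~\ref{lem:proj} give constants
$c_1,c_2\ge1$ with
\[
 h|f|_1\ge\frac{\wmax}{c_1R},\qquad
 \norm{f-s}_0+h|f-s|_1\le\Big(\frac{c_2}R\Big)^p.
\]
For $R:=2c_1c_2^2$, the last term is at most $(c_2/R)^2=1/(2c_1R)$. Since
$\wmax\ge1$, we obtain $\norm s_0\le2$ and $h|s|_1\ge\wmax/(2c_1R)$.

\emph{Upper bound for $C_A$.} By density, we may assume that $f\in H^1_J$ is
smooth and constant near each endpoint. If $0\notin J$, then $S_J$ contains the
constants, and we subtract the mean value of $f$. In both cases,
$\norm f_0\le|f|_1$. We construct $s\in S_J$ with
\begin{equation}\label{eq:goal}
 \norm{f-s}_0\le c\,h\,|f|_1/\wmin,\qquad|s|_1\le c\,(\wmax/\wmin)\,|f|_1.
\end{equation}
It suffices to approximate $\chi f$ with these bounds, since $(1-\chi)f$ is
treated by reflection.

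We have $\chi f\in W^p_J$ and $\norm{(\chi f)'}\le c|f|_1$. By Lemma~\ref{lem:U},
the function $g:=U^{-1}(\chi f)$ satisfies
\[
 \norm g,\ \norm{g'}\le G:=c\,|f|_1/\wmin.
\]
Let $\xi:=1/(Rh)\ge p$. Remove all frequencies of modulus above $\xi$ from the
even extension of $g$, and call the result $g_\xi\in W^p_O$. Then
$\norm{g-g_\xi}\le G/\xi$, $\norm{g_\xi}\le G$ and
$\norm{g_\xi^{(r)}}\le\xi^{r-1}G$ for $r\ge1$. Hence $v:=Ug_\xi\in W^p_J$
satisfies
\[
 \norm{\chi f-v}\le RhG,\qquad\norm v\le G,\qquad\norm{v'}\le c\,\wmax\,G,\qquad
 \norm{v^{(r)}}\le16^p\xi^{r-1}G\quad(1\le r\le p).
\]
By the Leibniz rule, $p\le\xi$ and $p\le2^p$,
\[
 |\tilde\chi v|_p\le(cp)^pG+\sum_{r=1}^p\binom pr(cp)^{p-r}16^p\xi^{r-1}G
 \le c^p\xi^{p-1}G.
\]
The spline $s:=\Pi(\tilde\chi v)$ lies in $S_J$, and Lemma~\ref{lem:proj} gives
\[
 \norm{\tilde\chi v-s}_0+h\,|\tilde\chi v-s|_1\le c_3^pR^{1-p}hG
\]
with a constant $c_3\ge1$. For $R:=c_3^2$, the right-hand side is at most $hG$.
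Because $\tilde\chi=1$ on the support of $\chi f$, we conclude that
\[
 \norm{\chi f-s}_0\le(R+1)hG,\qquad
 |s|_1\le G+\norm{v'}+c\norm v\le c\,\wmax\,G.
\]
This proves \eqref{eq:goal} and thus (b).

Finally, (c) follows from \eqref{eq:goal} and (a) by the usual argument, as in
\cite[Theorem~4]{HT}:
\[
 |Q_Jf|_1\le|s|_1+|Q_J(f-s)|_1\le|s|_1+C_I\,h^{-1}\norm{f-s}_0.\qedhere
\]
\end{proof}

\subsection{A criterion for robustness}

Suppose that a set $J=J_p$ is given for every degree $p\ge2$, and fix $\gamma$.
We call a constant \emph{robust} if it is bounded uniformly over all $p$ and all
grids with $ph\le\kappa$. The following characterization needs no assumption on
the size of the sets.

\begin{corollary}\label{cor:criterion}
The constant $C_I$ is robust if and only if
\begin{equation}\label{eq:upper}
 \sup_p\ \max_{1\le r\le p}\ \sum_{j=r}^{p-1}\frac{\varepsilon_j}j<\infty.
\end{equation}
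In this case, $|J_p|+1\ge\delta p$ for some $\delta>0$, and $C_I$ is uniformly
bounded on all grids with $m\ge p+1$. The constants $C_I$ and $C_A$ are both
robust if and only if
\begin{equation}\label{eq:both}
 \sup_p\ \max_{1\le r\le p}\ \Big|\sum_{j=r}^{p-1}\frac{\varepsilon_j}j\Big|<\infty.
\end{equation}
\end{corollary}
\begin{proof}
If $C_I$ is robust, then $\wmax$ is bounded by Theorem~\ref{thm:main}(b). If
$\wmax$ is bounded, then \eqref{eq:thick} provides $\delta$, and
Theorem~\ref{thm:main}(a) bounds $C_I$. With this $\delta$, the theorem shows that
$C_A$ is robust exactly if $\wmin$ is bounded away from zero.
\end{proof}

\section{Stable splittings and multigrid smoothers}\label{sec:mg}

We return to the setting of \cite{HT}, the Neumann problem for $-\Delta u+u=f$ on
$(0,1)^d$, discretized in $S^d:=S\otimes\dots\otimes S$. The grid is uniform,
$m\ge2p+2$ is even, and $0\notin J$.

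Let $M$ and $K$ be the univariate mass and stiffness operators on $S$. Put
$Q_0:=Q_J$ and $Q_1:=I-Q_J$, and for $\beta\in\{0,1\}$ let
$M_\beta:=Q_\beta'MQ_\beta$ and $K_\beta:=Q_\beta'KQ_\beta$. The projectors
$Q_\alpha:=Q_{\alpha_1}\otimes\dots\otimes Q_{\alpha_d}$, $\alpha\in\{0,1\}^d$,
split $S^d$ into $L_2$-orthogonal subspaces. We write $M^d$ for the mass operator
on $S^d$ and
\[
 \Sigma(X):=\sum_{i=1}^dM\otimes\dots\otimes X\otimes\dots\otimes M,
\]
with $X$ in the $i$th position. The map $\Sigma$ is linear and preserves
inequalities between self-adjoint operators. The operator of the problem is
$A=M^d+\Sigma(K)$, and $M_0+M_1=M$ implies
\begin{equation}\label{eq:sum}
 \sum_\alpha Q_\alpha'\,\Sigma(K)\,Q_\alpha=\Sigma(K_0+K_1).
\end{equation}
The smoother of \cite{HT} arises from $\sum_\alpha Q_\alpha'AQ_\alpha$ when $K_0$
is replaced by $12h^{-2}M_0$. For a general set $J$, this rule gives
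\[
 L:=M^d+\Sigma(12h^{-2}M_0+K_1).
\]
One two-grid iteration consists of $\nu$ steps
$u\mapsto u+\tau L^{-1}(f-Au)$ and an exact Galerkin correction on the grid of
size $2h$.

We use two results from \cite{HT}, where $T_c$ is the $A$-orthogonal projector
onto the coarse space. First, if $A\le C_1L$ and
$\norm{(I-T_c)u}_L^2\le C_2\norm u_A^2$ for all $u\in S^d$, then the iteration
converges with rate $C_2/(\tau\nu)$ for $0<\tau\le1/C_1$ and $\nu>C_2/\tau$
\cite[Theorem~1]{HT}. Second, $\norm{(I-T_c)u}_{M^d}\le Ch\norm u_A$ with $C$
depending only on $d$ \cite[Lemma~7]{HT}.

\begin{theorem}\label{thm:mg}
Let sets $J_p\subset\{1,\dots,p-1\}$ be given for $p\ge2$, and let $d\ge1$.
\begin{enumerate}
\item[(a)] The estimate $A\le C_1L$ holds with $C_1$ independent of $p$ and $h$ if
 and only if \eqref{eq:upper} holds.
\item[(b)] If \eqref{eq:upper} holds, then there are $\tau$, $\nu$ and a bound
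 $q<1$ for the two-grid convergence rate which are independent of $p$ and $h$.
\item[(c)] If \eqref{eq:both} holds and $ph\le\kappa$, then
 \[
  \tfrac12|u|_{H^1}^2\le\sum_\alpha|Q_\alpha u|_{H^1}^2\le C\,|u|_{H^1}^2
  \qquad\forall u\in S^d,
 \]
 where $C$ is independent of $p$, $h$ and $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $K\le2K_0+2K_1\le2C_I^2h^{-2}M_0+2K_1$, and hence
$A\le2(1+C_I^2)L$. Conversely, test $A\le C_1L$ with
$u\otimes1\otimes\dots\otimes1$, where $u\in S_J$. As $1\in S_J$, this gives
$|u|_1^2\le C_1(1+12dh^{-2})\norm u_0^2$, so that $C_I^2\le13dC_1$. Now apply
Corollary~\ref{cor:criterion}.

(b) From $K_1\le2K+2K_0\le2K+2C_I^2h^{-2}M$, we obtain
\[
 L\le2A+d\,(12+2C_I^2)\,h^{-2}M^d.
\]
Together with \cite[Lemma~7]{HT} and $\norm{(I-T_c)u}_A\le\norm u_A$, this bounds
$C_2$ independently of $p$ and $h$. The claim follows from (a) and
\cite[Theorem~1]{HT}.

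(c) By Theorem~\ref{thm:main}(c) and \eqref{eq:thick}, we have
$\frac12K\le K_0+K_1\le CK$. Apply $\Sigma$ and use \eqref{eq:sum}.
\end{proof}

The complement of $S_J$ in $S$ has dimension $2|J|$. The corner space, on which
the smoother uses a direct solver, thus has dimension $(2|J|)^d$, compared with
about $p^d$ in \cite{HT}. The second row of Table~\ref{tab} below shows that this
can be lowered to about $(\delta p)^d$ for any fixed $\delta>0$, at the price of
constants which depend on $\delta$. By Corollary~\ref{cor:criterion}, no choice
with $|J|=o(p)$ retains the estimate $A\le C_1L$.

\section{Examples}\label{sec:examples}

In this section, the grid is quasi-uniform and $ph\le\kappa$.

\subsection{Explicit sets of conditions}

Table~\ref{tab} lists the orders of both constants for several sets. Each of them
satisfies $|J|+1\ge\delta' p$ for a fixed $\delta'>0$, so that
Theorem~\ref{thm:main} applies in both directions. The values of $w_r$ follow from
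$\sum_{j=a}^{b-1}1/j=\log(b/a)+\mathcal O(1)$ and, on the ranges where the pattern
is periodic, from summation by parts.

\begin{table}[htbp]
\caption{Orders of the best constants. The hidden factors depend only on $\gamma$
and, in the first three rows, on the period or on $\delta$.}
\label{tab}
\centering
\begin{tabular}{llll}
\toprule
orders $j<p$ contained in $J$ & $w_r$ & $C_I$ & $C_A$\\
\midrule
periodic pattern of density $\rho>0$ & $(p/r)^{1-2\rho}$
 & $p^{\max\{1-2\rho,0\}}$ & $p^{\max\{2\rho-1,0\}}$\\
odd $j<\delta p$ & $1$ & $1$ & $1$\\
all $j<\delta p$ & $r/p$ & $1$ & $p$\\
odd $j\ge q$, where $1\le q\le p/2$ & $\max\{q/r,1\}$ & $q$ & $1$\\
all $j\ge q$, where $1\le q\le(p+1)/2$ & $\max\{q^2/r,r\}/p$ & $1+q^2/p$ & $p/q$\\
\bottomrule
\end{tabular}
\end{table}

The third row describes the span of the B-splines which remain when
$\lceil\delta p\rceil$ of them are discarded at each end. For $\delta=1$, this is
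the interior space mentioned in \cite{HT}. The last row with $q=(p+1)/2$
describes the natural splines of odd degree. Like the odd orders, they impose half
of all conditions, but their inverse constant is of order $p$.

\subsection{Random sets of conditions}

Choose $J$ uniformly at random among all subsets of $\{0,\dots,p-1\}$. The
$\varepsilon_j$ are then independent signs. The maximal form of Hoeffding's
inequality \cite{Hoeffding} and $\sum j^{-2}=\pi^2/6$ give
\[
 \mathbb P\big(\max_r|\log w_r|\ge t\big)\le2\exp(-3t^2/\pi^2).
\]
By \eqref{eq:thick} and Theorem~\ref{thm:main}, for every $\eta>0$ there is
therefore a constant $C$, depending only on $\eta$ and $\gamma$, with the following
property. For every degree $p$, at least a fraction $1-\eta$ of all $2^p$ sets
satisfy $C_I\le C$ and $C_A\le C$.

\subsection{Leaving the lowest derivatives free}

Conditions on low derivatives reduce the order of approximation for functions
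which do not satisfy them \cite{MSS}. The fourth row of Table~\ref{tab} avoids this
up to order $q$. For that set,
\begin{equation}\label{eq:order}
 \norm{f-Q_Jf}_0\le(ch)^q|f|_q\qquad\forall f\in H^q(0,1).
\end{equation}
To see this, we use the iteration familiar from \cite{TT,FS,SMS}. For $0\le i<q$,
let $Q^{(i)}$ be the projector for the degree $p-i$ and the set
$\{j-i:j\in J\}$. This set does not contain $0$ and has $\wmin\ge e^{-1}$. For
$i\le q-2$, any antiderivative $s$ of $Q^{(i+1)}f^{(i+1)}$ lies in the range of
$Q^{(i)}$. Applying Theorem~\ref{thm:main}(b) to $f^{(i)}-s$ gives
\[
 \norm{(I-Q^{(i)})f^{(i)}}_0\le ch\,\norm{(I-Q^{(i+1)})f^{(i+1)}}_0,
\]
and one more application for $i=q-1$ proves \eqref{eq:order}.

The price is an inverse constant of order $q$, and it cannot be avoided. If $J$
contains no order below $q\le p$, then $w_1\ge q\,w_q$ and $w_q\ge q/(ep)$.
Theorem~\ref{thm:main} yields
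\[
 C_I\ge c^{-1}q^2/p\quad\text{for every such }J,\qquad
 C_I\,C_A\ge c_\delta^{-1}q\quad\text{if }|J|+1\ge\delta p.
\]
The last two rows of Table~\ref{tab} show that both bounds are sharp in the ranges
of $q$ given there, the first one for $q\ge\sqrt p$. In particular, a robust
inverse inequality is compatible with leaving the $q$ lowest orders free exactly
when $q=\mathcal O(\sqrt p)$.

\section*{Appendix}

We prove Lemma~\ref{lem:proj} by means of the quasi-interpolant of de Boor and Fix
\cite{dBF}, with its evaluation points placed at knots.

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Let $\zeta_i:=t_{i+1}$ for $i\le m$ and $\zeta_i:=t_{i+p}$ for $i>m$. With the
elementary symmetric polynomials $\sigma_j$, define
\[
 \lambda_iv:=\sum_{j=0}^{p-1}\frac{(p-j)!}{p!}\,
 \sigma_j(t_{i+1}-\zeta_i,\dots,t_{i+p}-\zeta_i)\,v^{(j)}(\zeta_i),
 \qquad\Pi v:=\sum_i(\lambda_iv)\,\varphi_i.
\]
These are the functionals of \cite{dBF}. Their term with $j=p$ is absent because
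one argument of $\sigma_p$ is zero. They are dual to the B-splines, so $\Pi$ is a
projector onto $S$ and $\lambda_i(v-\Pi v)=0$ for all $i$.

For $i\le p$, we have $\zeta_i=0$. Exactly $i-1$ arguments of $\sigma_j$ are then
nonzero, and these are positive. Hence $\lambda_1,\dots,\lambda_p$ arise from the
functionals $v(0),\dots,v^{(p-1)}(0)$ by an invertible triangular transformation.
The same holds for the last $p$ functionals at the point $1$. This proves the
interpolation property.

Fix an interval $I_l$, and let $z$ be $v$ minus its Taylor polynomial of degree
$p-1$ at $x_l$. All points of $\tilde I_l$ have distance at most $(p+1)h$ from
$x_l$. On $\tilde I_l$, Taylor's formula therefore gives
\[
 |z^{(j)}|\le\frac{((p+1)h)^{p-j-1/2}}{(p-1-j)!}\norm{v^{(p)}}_{L_2(\tilde I_l)}
 \le c^ph^{p-j-1/2}\norm{v^{(p)}}_{L_2(\tilde I_l)},\qquad0\le j<p.
\]
The coefficient of $v^{(j)}(\zeta_i)$ in $\lambda_i$ is at most
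$(ph)^j/j!\le e^ph^j$ in modulus. Thus
$|\lambda_iz|\le c^ph^{p-1/2}\norm{v^{(p)}}_{L_2(\tilde I_l)}$ for all B-splines
which are active on $I_l$. Using $v-\Pi v=z-\Pi z$, the partition of unity and
\eqref{eq:deriv}, we obtain
\[
 |v-\Pi v|+h\,|(v-\Pi v)'|\le c^ph^{p-1/2}\norm{v^{(p)}}_{L_2(\tilde I_l)}
 \qquad\text{on }I_l.
\]
Now square, integrate over $I_l$ and sum over $l$. The overlap of the sets
$\tilde I_l$ contributes a factor $\mathcal O(p)$, which is absorbed in $c^p$.
\end{proof}

\end{document}
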